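# A $\sqrt{2\log p}$ Law for Robust Estimation in Generalized Linear Models with Many Nearly Normal Regressors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projection estimators for generalized linear models have a maximum bias that does not grow with the number $p$ of normal regressors, but they are hard to use for inference. Bounded influence one-step estimators are asymptotically normal, but their sensitivity grows like $\sqrt p$. We find the best compromise among all estimators.

We consider canonical links, including logistic and Poisson regression, and regressors whose unknown distribution is close to normal. We let $p\to\infty$ with $p^6\le n$. The risk is the local maximum (truncated) mean squared error of the worst linear combination of the coefficients of the inactive regressors. For an affine equivariant estimator it is the risk of a single coefficient.

If the contamination fraction satisfies $n\varepsilon^2=o(p)$, the minimax risk is asymptotic to the value of Hampel's one-dimensional problem with radius $\varepsilon[2n\log\{p/(1+n\varepsilon^2)\}]^{1/2}$. It is attained by asymptotically normal one-step estimators whose weights are chosen by a projection criterion. For $\varepsilon$ of order $(n\log p)^{-1/2}$ these estimators form a complete class: an estimator with bounded risk at one positive level is asymptotically matched or beaten by one of them at all levels simultaneously. We do not give a polynomial-time algorithm.

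KEY WORDS: complete class, Hampel's problem, minimax risk, one-step estimators, projection estimators.

## 1. INTRODUCTION

Consider a generalized linear model (GLM) with canonical link. Given $\mathbf x\in\mathbb R^p$, the response $y$ has density

$$f(y,t)=\exp\{ty-J(t)\},\qquad t=\beta'\mathbf x, \tag{1}$$

with respect to a fixed measure on $\mathbb R$. Logistic regression has $J(t)=\log(1+e^t)$, and Poisson regression has $J(t)=e^t$. Let $H_{G,\beta}$ be the distribution of $(y,\mathbf x)$ when $\mathbf x\sim G$. We observe $n$ independent draws from

$$H=(1-\varepsilon)H_{G,\beta}+\varepsilon Q,\qquad Q\text{ arbitrary}. \tag{2}$$

One approach to estimating $\beta$ follows Hampel (1974) and minimizes the variance subject to a bound on the influence function. Künsch, Stefanski and Carroll (1989) did this for GLM. Bickel (1984), Rieder (1994) and Kohl, Ruckdeschel and Rieder (2010) developed the corresponding theory for $\varepsilon$ of order $n^{-1/2}$, where bias and standard error are comparable. For a single location parameter, Huber (1968) obtained optimality among all estimators. The multiparameter theory of mean squared error under (2), however, is restricted to asymptotically linear estimators. The restriction matters, because their sensitivity grows like $\sqrt p$ (He and Simpson 1993).

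A second approach gives up linearity. Maronna and Yohai (1993) introduced projection estimators (P-estimators) for linear regression, and Bergesio and Yohai (2011) extended them to GLM. For normal regressors their maximum asymptotic bias has a bound free of $p$. Finite sample bounds on the global error of related estimators appear in Chen, Gao and Ren (2018), Gao (2020) and Baraud and Chen (2024). These bounds contain a term of order at least $\sqrt{p/n}$, so they do not describe a coefficient on the scale of its standard error. High-dimensional robust confidence sets are studied by Diakonikolas, Gao, Kane and Luo (2026).

To make inference possible, Bergesio and Yohai (2011) followed the P-estimator by one scoring step with Mahalanobis weights, in the manner of Simpson, Ruppert and Carroll (1992). Such weights remain in use (Valdora and Yohai 2026). The step gives asymptotic normality, but it brings back the factor $\sqrt p$. This raises the question of how much robustness an estimator can keep while estimating each coefficient as precisely as possible.

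We answer this question exactly for nearly normal regressors, $p\to\infty$, $p^6\le n$ and $n\varepsilon^2=o(p)$, with the risk defined in Section 2. Neither $\sqrt p$ nor a constant is the right factor. For $\varepsilon=O(n^{-1/2})$ it is $\sqrt{2\log p}$, and no estimator, projection estimators included, does better. The optimum is reached by keeping the scoring step and changing its weights.

We also show that, for $\varepsilon$ of order $(n\log p)^{-1/2}$, Hampel's trade-off between variance and bias binds every estimator. No linearity, regularity or equivariance is assumed.

Two devices in the proofs have precedents. Contamination hidden in a random direction, analyzed through Hermite expansions, is used by Diakonikolas, Kane and Stewart (2017). Canonne, Hopkins, Li, Liu and Narayanan (2023), studying robust tests for a normal mean, learn an intersection of halfspaces on one part of the sample and use it to filter another part.

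Section 2 defines the risk and Section 3 the score functions. Section 4 introduces the estimators. Section 5 gives the lower bound and the complete class, and Section 6 the minimax risk. Section 7 concludes. All proofs are in Section 8.

## 2. THE MAXIMUM MEAN SQUARED ERROR OF A COEFFICIENT

We make two assumptions.

**A1.** $J$ is finite on $\mathbb R$, and $0<J''(t)\le Ce^{C|t|}$ for some $C$.

**A2.** $n\to\infty$ along an arbitrary sequence, $p=p_n\to\infty$ and $p^6\le n$.

A1 holds for the binomial and Poisson families and for the normal family with known variance.

Let $G_0$ be the distribution of $\mathbf x=(1,x_2,\dots,x_p)'$ with independent standard normal $x_j$. Let $\beta_0=(\beta_{01},\beta_{02},0,\dots,0)'$, where $\beta_{01}$ and $\beta_{02}$ are fixed. A linear change of coordinates brings any model with an intercept and nonsingular normal regressors to this form.

Put $d=p-2$, and call $\mathbf z=(x_3,\dots,x_p)'$ the inactive regressors. Let $\mathcal A$ be the set of unit vectors whose first two coordinates vanish. We identify it with the unit sphere of $\mathbb R^d$.

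Both $G$ and $\beta$ are unknown. They range over

$$\mathcal M=\{(G,\beta):\ |dG/dG_0-1|\le n^{-1/4},\ \|\beta-\beta_0\|\le n^{-1/4}\}.$$

The risk of an estimator $\mathbf T$ is

$$R_n(\mathbf T,\varepsilon)=\sup_{(G,\beta)\in\mathcal M}\ \sup_Q\ \sup_{\mathbf a\in\mathcal A}\ E_H\min\{p^3,\ n(\mathbf a'(\mathbf T-\beta))^2\}, \tag{3}$$

with $H$ as in (2). The loss is truncated because, with positive probability, the whole sample comes from $Q$.

The set $\mathcal M$ is invariant under rotations of $\mathbf z$. Hence, for an affine equivariant estimator, (3) is the maximum risk of the single coefficient $T_3$.

We write $r=\varepsilon\sqrt n$, $\mu=J'$ and $H_0=H_{G_0,\beta_0}$. The symbol $E_t$ denotes expectation under $f(\cdot,t)$, and $E^0$ denotes expectation under $H_0$. Inside $E^0$ we put $t=\beta_0'\mathbf x$ and $\ell=y-\mu(t)$. Under $H_0$, the pair $\omega=(y,t)$ is independent of $\mathbf z$, and its distribution does not depend on $n$. With $I=E^0\ell^2$, the Cramér–Rao bound for $\mathbf a'\beta$, $\mathbf a\in\mathcal A$, is $1/I$.

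## 3. SCORE FUNCTIONS

We use functions $\psi(y,t)$ with the following properties.

**P1.** $|\psi|\le1$, and $\psi$ is non-increasing in $t$.

**P2.** For all $t$, $E_t\psi(y,t)=0$ and $v(t)=E_t[\psi(y,t)(y-\mu(t))]>0$.

The sensitivity and the variance of $\psi$ are

$$\gamma(\psi)=1/E^0v(t),\qquad V(\psi)=\gamma(\psi)^2E^0\psi^2 .$$

Let $\eta_k(u)=\operatorname{sign}(u)\min(|u|,k)$ be Huber's function. For $b>0$ put

$$\psi_b(y,t)=\eta_1\big((y-\delta_b(t))/b\big),$$

where $\delta_b(t)$ is the smallest number giving $E_t\psi_b(y,t)=0$.

For $b=0$, let $\delta_0(t)$ be the smallest median of $f(\cdot,t)$, and put $\psi_0(y,t)=\operatorname{sign}(y-\delta_0(t))$. If $\delta_0(t)$ is an atom, we replace the value at that point by the one that makes the mean zero.

The monotone likelihood ratio of (1) gives P1 for every $b\ge0$. P2 holds because $v(t)=E_t[\psi_b(y,t)(y-\delta_b(t))]$. Up to a constant factor, $\psi_0$ is the minimum sensitivity score of Bergesio and Yohai (2011).

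Write $V_b=V(\psi_b)$ and $\gamma_b=\gamma(\psi_b)$. The value of Hampel's problem with radius $\rho$ is

$$\mathcal H(\rho)=\inf_{b\ge0}\,(V_b+\rho^2\gamma_b^2). \tag{4}$$

Let $\Psi$ be the set of square integrable functions $\varphi(\omega)$ with $E^0[\varphi\mid t]=0$ and $E^0[\varphi\ell]=1$. The next lemma is the conditional form of Hampel's lemma; see Künsch et al. (1989).

**Lemma 1.** *Assume A1.*

*(i) $\gamma_b\ge\gamma_0=1/E^0|y-\delta_0(t)|$ for all $b$, and $\mathcal H(0)=1/I$.*

*(ii) For every bounded $\varphi\in\Psi$ there is $b\in[0,\infty)$ with $\gamma_b=\|\varphi\|_\infty$ and $V_b\le E^0\varphi^2$.*

**Remark.** Let $\mathbf g$ consist of the last $d$ coordinates of the influence function of a regular asymptotically linear estimator. Then $d=E^0[\ell\,\mathbf z'\mathbf g]$, and therefore $\sup\|\mathbf g\|\ge\sqrt d/E^0|\ell|$. This is the factor $\sqrt p$ of the Introduction.

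## 4. ONE-STEP ESTIMATORS WITH PROJECTION WEIGHTS

### 4.1 Definition

Fix a score $\psi$ and a constant $k>2$. Split the sample into two blocks of size $n_0=\lfloor n/k\rfloor$ and a third block containing the rest. Let $P_1,P_2,P_3$ denote averages over the three blocks.

**Initial estimator.** Let $S(\lambda)$ be the median of $|\lambda'\mathbf x|$ over the first block, divided by $\Phi^{-1}(3/4)$. Put $\mathcal S=\{\lambda:S(\lambda)=1\}$. Let $\tilde\beta$ minimize

$$A(\beta)=\sup_\lambda\big|P_1[\psi(y,\beta'\mathbf x)\operatorname{sign}(\lambda'\mathbf x)]\big| .$$

This is a P-estimator written in terms of scores. We abbreviate $\tilde\psi=\psi(y,\tilde\beta'\mathbf x)$.

**Weights.** Let $N$ be the least integer with $2^N\ge4\sqrt p$. Put $w_0(\mathbf x)=1$ if

$$|\tilde\beta'\mathbf x|\le\sqrt{\log p}\quad\text{and}\quad|\lambda'\mathbf x|\le2^NS(\lambda)\ \text{ for all }\lambda,$$

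and $w_0(\mathbf x)=0$ otherwise. Let $\mathcal W$ consist of the functions

$$w(\mathbf x)=w_0(\mathbf x)\prod_{j=0}^N\prod_{i=1}^{2^j}1\{|\lambda_{ji}'\mathbf x|\le k+j\},\qquad\lambda_{ji}\in\mathcal S\cup\{0\}. \tag{5}$$

Thus an observation is kept when it lies in every one of a limited number of slabs. Put $\chi_k(u)=u-\eta_k(u)$, and let $\hat w$ minimize over $\mathcal W$

$$\sup_{\lambda\in\mathcal S}\big|P_2[w(\mathbf x)\,\tilde\psi\,\chi_k(\lambda'\mathbf x)]\big| . \tag{6}$$

The criterion asks that clipping a projection at $k$ should have almost no effect on the weighted score, whatever the projection.

**Scoring step.** Define

$$\mathbf T_{\psi,k}=\tilde\beta+\hat{\mathbf D}^{-1}P_3[\hat w(\mathbf x)\,\tilde\psi\,\mathbf x],\qquad\hat{\mathbf D}=P_2[w_0(\mathbf x)\,v(\tilde\beta'\mathbf x)\,\mathbf x\mathbf x'] . \tag{7}$$

If $\mathcal S$ is empty or $\hat{\mathbf D}$ is singular, take $\mathbf T_{\psi,k}=\tilde\beta$.

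Both minimizations are required only to within $1/n$, and any measurable choice is allowed. The construction uses no knowledge of $G$ or $\beta$. When the $\mathbf x_i$ span $\mathbb R^p$, it is affine equivariant, provided the choices are made in the basis formed by the first $p$ linearly independent $\mathbf x_i$.

### 4.2 Asymptotic normality and maximum bias

**Theorem 1.** *Assume A1, A2, P1 and P2. Let $k\to\infty$ with $k\le\log p$, and put $\zeta=\sqrt p\,e^{-(k-2)^2/4}$. The following holds uniformly in $r\le\sqrt p$, $(G,\beta)\in\mathcal M$, $Q$ and $\mathbf a\in\mathcal A$.*

*Outside an event of probability $o(p^{-3})$, the conditional distribution of $\sqrt n\,\mathbf a'(\mathbf T_{\psi,k}-\beta)$ given the first two blocks has variance $V(\psi)+o(1)$. Its mean $B$ satisfies*

$$|B|\le\{\gamma(\psi)+o(1)\}\,rk+o(1+\zeta),$$

*and its Kolmogorov distance from $N(B,V(\psi))$ is $o(1)$. Consequently*

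$$R_n(\mathbf T_{\psi,k},\varepsilon)\le(1+o(1))\{V(\psi)+r^2k^2\gamma(\psi)^2\}+o(\zeta^2). \tag{8}$$

The choice $k=\sqrt{2\log p}+2$ gives $\zeta=1$ and does not depend on $\varepsilon$. We write $\mathbf T^{b}$ for the estimator with this $k$ and $\psi=\psi_b$.

**Remark.** Theorem 1 does not contradict the $\sqrt p$ bound of Section 3, because the weights adapt to the contamination. The estimator is linear only after they have been chosen.

## 5. A LOWER BOUND FOR ALL ESTIMATORS

The next theorem attaches a function $\varphi\in\Psi$ to an arbitrary estimator. This function limits the performance of the estimator at every contamination level of order $(n\log p)^{-1/2}$.

**Theorem 2.** *Assume A1 and A2. Let $\mathbf T$ be any sequence of estimators for which $R_n(\mathbf T,0)$ is bounded. Then there exist $\varphi\in\Psi$ and a subsequence along which*

$$\liminf R_n(\mathbf T,\varepsilon_n)\ge E^0\varphi^2+\rho^2\|\varphi\|_\infty^2$$

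*for every $\rho\in[0,\infty)$ and every sequence with $\varepsilon_n\sqrt{2n\log p}\to\rho$. Here $0\cdot\infty=0$.*

Put $\varepsilon_n(\rho)=\rho/\sqrt{2n\log p}$. If the risk is bounded for one $\rho>0$, then $\varphi$ is bounded. Lemma 1(ii) and Theorem 1 now give a complete class theorem.

**Corollary 1.** *Assume A1 and A2, and suppose that $R_n(\mathbf T,\varepsilon_n(\rho_1))$ is bounded for some $\rho_1>0$. Then there is $b\in[0,\infty)$ such that, for all $\rho\ge0$,*

$$\limsup R_n(\mathbf T,\varepsilon_n(\rho))\ \ge\ V_b+\rho^2\gamma_b^2\ \ge\ \limsup R_n(\mathbf T^{b},\varepsilon_n(\rho)).$$

On this scale, therefore, redescending scores, preliminary tests and data-driven tuning constants cannot improve on the family $\{\mathbf T^b\}$.

**Remark.** Suppose that $\mathbf T$ is fully efficient, in the sense that $R_n(\mathbf T,0)\to1/I$. The Cauchy–Schwarz inequality then forces $\varphi=\ell/I$, whichever subsequence we start from. In Poisson regression $\ell$ is unbounded, so $R_n(\mathbf T,\varepsilon_n(\rho))\to\infty$ for every $\rho>0$. In logistic regression $\psi_1=\ell$. There $\mathbf T^1$ is fully efficient and has asymptotic risk at most $1/I+\rho^2/I^2$.

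## 6. THE MINIMAX RISK

**Theorem 3.** *Assume A1, A2 and $n\varepsilon_n^2=o(p)$. Put*

$$k_0=\Big(2\log\frac p{1+n\varepsilon_n^2}\Big)^{1/2},\qquad\rho_n=\sqrt n\,\varepsilon_nk_0 .$$

*Then, with the infimum taken over all estimators,*

$$\inf_{\mathbf T}R_n(\mathbf T,\varepsilon_n)=(1+o(1))\,\mathcal H(\rho_n).$$

*The same holds with the infimum restricted to the estimators $\mathbf T_{\psi_b,\,k_0+2}$, $b\ge0$.*

By Lemma 1, $\mathcal H(\rho)\ge1/I+\rho^2\gamma_0^2$. The risk is also monotone in $\varepsilon$. Hence the minimax risk tends to the Cramér–Rao bound if and only if

$$n\varepsilon_n^2\log p\to0 .$$

For $\varepsilon_n=r/\sqrt n$ with fixed $r>0$, the minimax risk is $(2+o(1))\,\gamma_0^2r^2\log p$. Thus no affine equivariant estimator estimates a coefficient with mean squared error $O(n^{-1}+\varepsilon^2)$ uniformly in $p$. The dimension-free bias bound for P-estimators concerns fixed $\varepsilon$, and it does not carry over to this scale.

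In logistic regression, $1/\gamma_0=E^0\min\{\mu(t),1-\mu(t)\}$ is the Bayes classification error. When $\beta_0=0$, the minimax risk is asymptotic to $4(1+\rho_n^2)$.

## 7. CONCLUSIONS

For a canonical GLM with many nearly normal regressors, the best estimator for the risk (3) is a single scoring step from a projection estimator, with a Huber score. Its weights should be chosen through projections. For $\varepsilon=O(n^{-1/2})$ this replaces the factor $\sqrt p$ of asymptotically linear estimators by $\sqrt{2\log p}$, which is optimal including the constant.

The results have limitations. They concern the $p-2$ inactive directions, and the exponent in A2 has not been optimized. Our error terms decrease only logarithmically in $p$. We know no polynomial-time method for the two minimizations in Section 4.1.

## 8. SUPPLEMENTAL MATERIAL: PROOFS

### 8.1 Preliminaries

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $p$, $\varepsilon$, $Q$, $\mathbf a$ or $(G,\beta)\in\mathcal M$. Inequalities are asserted for large $n$.

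Let $|g|\le1$. The function $s\mapsto E_sg(y)$ has derivative $E_s[g(y)(y-\mu(s))]$, which is bounded by $J''(s)^{1/2}$. Its second derivative is bounded by $2J''(s)$. Take $g=\psi(\cdot,t_2)$ and $M=C\exp\{C(|t_1|+|t_2|)\}$. Then

$$|E_{t_1}\psi(y,t_2)-(t_1-t_2)v(t_2)|\le M(t_1-t_2)^2, \tag{9}$$

$$E_{t_1}|\psi(y,t_2)-\psi(y,t_1)|=|E_{t_1}\psi(y,t_2)|\le M|t_1-t_2|, \tag{10}$$

$$|v(t_1)-v(t_2)|\le M|t_1-t_2|^{1/2}. \tag{11}$$

The equality in (10) uses the monotonicity in P1. For (11), compare both terms with $E_{t_1}[\psi(y,t_2)(y-\mu(t_1))]$. The bound on the second derivative handles $v(t_2)$, and (10) with Cauchy–Schwarz handles $v(t_1)$.

Suppose that $dG/dG_0\le2$ and that $t_1,t_2$ are linear forms in $\mathbf x$ with coefficient vectors of bounded norm. Then $M$, and $\mathbf u'\mathbf x$ for $\|\mathbf u\|=1$, have moments of each order bounded uniformly in $p$. We combine this fact with Hölder's inequality without further comment.

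By A1, $E_te^{u(y-\mu(t))}\le\exp(Cu^2e^{C|t|})$ for $|u|\le1$. Hence $E_t|y-\mu(t)|^j\le C_je^{C_j|t|}$ for every $j$. Also $|\mu(t)-\delta_0(t)|\le J''(t)^{1/2}$. So $\ell$ and $\mu(t)-\delta_0(t)$ have all moments under $H_0$.

**Proof of Lemma 1.** Put $v_b=1/\gamma_b$. Since $E^0[\psi_b\mid t]=0$,

$$v_b=E^0[\psi_b(y-\delta_0)]\le E^0|y-\delta_0|=v_0,\qquad v_b=E^0[\psi_b(y-\delta_b)]\ge E^0|y-\delta_b|-b\ge v_0-b .$$

Let $\mathcal K=\{g(\omega):|g|\le1,\ E^0[g\mid t]=0\}$. For $b>0$ and $g\in\mathcal K$,

$$E^0[(\ell/b-\psi_b)(g-\psi_b)]=E^0[((y-\delta_b)/b-\psi_b)(g-\psi_b)]\le0 .$$

So $\psi_b$ is the $L^2$ projection of $\ell/b$ on $\mathcal K$. It follows that $v_b$ is continuous on $[0,\infty)$ and tends to $0$ as $b\to\infty$.

Moreover $b\psi_b$ is the projection of $\ell$ on $b\mathcal K$, and it tends to $\ell$ in $L^2$. Hence $V_b\to1/I$, while $V_b\ge1/I$ by Cauchy–Schwarz. This proves (i).

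For (ii), let $\Gamma=\|\varphi\|_\infty$. Then $1=E^0[\varphi(y-\delta_0)]\le\Gamma v_0$. If equality holds, then $\varphi=\Gamma\operatorname{sign}(y-\delta_0)$ away from the median, and the centering condition gives $\varphi=\gamma_0\psi_0$.

Otherwise choose $b>0$ with $\gamma_b=\Gamma$, and put $u=\Gamma(y-\delta_b)/b$. The point of $[-\Gamma,\Gamma]$ nearest to $u$ is $\Gamma\psi_b$, so $E^0(\varphi-u)^2\ge E^0(\Gamma\psi_b-u)^2$. Since $E^0[\varphi u]=E^0[\Gamma\psi_bu]=\Gamma/b$, we obtain $E^0\varphi^2\ge V_b$. ∎

We also need two standard facts on Vapnik–Chervonenkis (VC) classes. First, by Sauer's lemma, a fixed Boolean combination of $m\ge2$ halfspaces of $\mathbb R^p$ ranges over a class of VC dimension at most $Cpm\log m$. The second fact follows from the VC entropy bound (van der Vaart and Wellner 1996, Section 2.6), Proposition 2.1 of Giné and Guillou (2001) and the inequality of Bousquet (2002).

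**Lemma 2.** *Let $|g|\le1$ and $0<\sigma\le1$. Let $\mathcal C$ be a class of sets with VC dimension at most $\nu\ge1$, such that $H(F)\le\sigma^2$ for all $F\in\mathcal C$. Let $P$ be the empirical measure of $n_0$ independent draws from $H$. With probability at least $1-e^{-\nu}$,*

$$\sup_{F\in\mathcal C}|(P-H)(g1_F)|\le C\sigma\Big\{\frac{\nu\log(e/\sigma)}{n_0}\Big\}^{1/2}+C\,\frac{\nu\log(e/\sigma)}{n_0}.$$

*The expectation of the supremum satisfies the same bound.*

### 8.2 Proof of Theorem 1

Write $\Delta=\tilde\beta-\beta$ and $\lambda=(\lambda_1,\lambda_*')'$.

**Lemma 3.** *With probability at least $1-Ce^{-p}$, we have $\|\Delta\|\le C\sqrt{pk/n}$ and, for all $\lambda$,*

$$|\lambda_1|\le0.7\,S(\lambda),\quad\|\lambda_*\|\le(1+Cn^{-1/4})S(\lambda),\quad S(\lambda)\le1.5|\lambda_1|+(1+Cn^{-1/4})\|\lambda_*\| . \tag{12}$$

**Proof.** Fix $s$. By P1, the condition $\psi(y,\mathbf b'\mathbf x)>s$ says that $\mathbf b'\mathbf x$ belongs to a left half-line that depends only on $y$ and may be empty or all of $\mathbb R$. As $\mathbf b$ varies, these sets, and their intersections with halfspaces, form a class of VC dimension at most $Cp$.

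Write $\psi=-1+\int_{-1}^11\{\psi>s\}\,ds$. Apply the expectation bound of Lemma 2 for each $s$, and then the bounded differences inequality. With probability at least $1-e^{-p}$,

$$\sup_{\mathbf b,\lambda}\big|(P_1-H)[\psi(y,\mathbf b'\mathbf x)\operatorname{sign}(\lambda'\mathbf x)]\big|\le C\sqrt{p/n_0}.$$

Since $\varepsilon\le\sqrt{p/n}$, this gives $A(\tilde\beta)\le A(\beta)+1/n\le C\sqrt{p/n_0}$.

Suppose that $\|\Delta\|>h=C_1\sqrt{p/n_0}$, and put $\mathbf u=\Delta/\|\Delta\|$. By P1,

$$\tilde\psi\operatorname{sign}(\mathbf u'\mathbf x)\le\psi(y,\beta'\mathbf x+h\mathbf u'\mathbf x)\operatorname{sign}(\mathbf u'\mathbf x).$$

By (9) and (11), the mean of the right side under $H_{G,\beta}$ is $-h\{E^0[v(t)|\mathbf u'\mathbf x|]+o(1)\}$. This is at most $-ch$, because $v$ is continuous and positive and $G_0(|\mathbf u'\mathbf x|\le c)\le1/4$ for all unit vectors $\mathbf u$. Thus $A(\tilde\beta)\ge ch-C\sqrt{p/n_0}$, a contradiction when $C_1$ is large.

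Next, by Lemma 2, with probability at least $1-e^{-p}$ the measures $P_1$ and $G_0$ differ by at most $Cn^{-1/4}$ on all open or closed slabs. With $\kappa=\Phi^{-1}(3/4)$ we obtain

$$G_0(|\lambda'\mathbf x|\le\kappa S(\lambda))\ge\tfrac12-Cn^{-1/4},\qquad G_0(|\lambda'\mathbf x|<\kappa S(\lambda))\le\tfrac12+Cn^{-1/4}.$$

Under $G_0$, $\lambda'\mathbf x\sim N(\lambda_1,\|\lambda_*\|^2)$. The case $\lambda_*=0$ is immediate. Otherwise the first probability is bounded above by both

$$2\Phi(\kappa S(\lambda)/\|\lambda_*\|)-1\quad\text{and}\quad\Phi\big((\kappa S(\lambda)-|\lambda_1|)/\|\lambda_*\|\big).$$

This gives the first two inequalities in (12). The third follows from $G_0(|\lambda'\mathbf x|\le|\lambda_1|+u\|\lambda_*\|)\ge2\Phi(u)-1$. ∎

From now on we condition on a first block for which Lemma 3 holds. Then $\|\lambda\|/1.3\le S(\lambda)\le2\|\lambda\|$. The condition on projections in the definition of $w_0$ therefore holds whenever $\|\mathbf x\|\le3\sqrt p$, and it implies $\|\mathbf x\|\le16\sqrt p$. Hence

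$$w_0(\mathbf x)=1\ \Rightarrow\ \|\mathbf x\|\le16\sqrt p,\qquad\text{and}\qquad G(w_0=0)\to0 . \tag{13}$$

Since $2^Nn^{-1/4}\to0$, (12) also gives

$$G(|\lambda'\mathbf x|>u)\le2e^{-(u-1)^2/2},\qquad\lambda\in\mathcal S,\quad k\le u\le2^N . \tag{14}$$

Note that $k+N\le2^N$.

**Lemma 4.** *With conditional probability at least $1-(N+1)e^{-p}$,*

$$\sup_{\lambda\in\mathcal S}\ r\,|E_Q[\hat w\,\tilde\psi\,\lambda'\mathbf x]|\le r(k+3)+o(1+r+\zeta).$$

**Proof.** *Step 1: a good weight exists.* Start from the set $\{w_0=1\}$ and treat the levels $j=0,\dots,N$ in turn. At level $j$, look for $\lambda\in\mathcal S$ such that the part of the current set where $|\lambda'\mathbf x|>k+j$ has $Q$-measure greater than $2^{-j}$. If there is one, remove that part and repeat.

Fewer than $2^j$ removals occur at level $j$. The indicator $w^*$ of the final set therefore belongs to $\mathcal W$. For every $\lambda\in\mathcal S$,

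$$E_Q[w^*|\chi_k(\lambda'\mathbf x)|]=\int_k^{2^N}Q(w^*=1,\ |\lambda'\mathbf x|>u)\,du\le\sum_{j<N}2^{-j}+2^N2^{-N}\le3 .$$

*Step 2: the uncontaminated mean is small.* By (14), $E_G[w_0\chi_k(\lambda'\mathbf x)^2]\le Ce^{-(k-1)^2/2}$. The weights depend on $\mathbf x$ only, so (10) gives

$$\Xi_0:=\sup_{w\in\mathcal W,\,\lambda\in\mathcal S}|E_{H_{G,\beta}}[w\tilde\psi\chi_k(\lambda'\mathbf x)]|\le C\|\Delta\|e^{-(k-1)^2/4}=o(\zeta/\sqrt n).$$

*Step 3: the sampling error is small.* Let

$$\Xi=\sup_{w\in\mathcal W,\,\lambda\in\mathcal S}|(P_2-H)[w\tilde\psi\chi_k(\lambda'\mathbf x)]| .$$

On $\{w_0=1\}$ we have

$$\chi_k(\lambda'\mathbf x)=\int_k^{2^N}\big(1\{\lambda'\mathbf x>u\}-1\{-\lambda'\mathbf x>u\}\big)\,du .$$

Let $K_j$ be the intersection of the slabs of level $j$ in (5), and put $K^j=K_0\cap\dots\cap K_j$. For $F=\{\pm\lambda'\mathbf x>u\}$ and $i=\min(\lfloor u-k\rfloor,N)$,

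$$1_{F\cap K^N}=1_{F\cap K^i}-\sum_{j=i+1}^N1_{(F\cap K^{j-1})\setminus K_j}.$$

Let $\mathcal C_j$ be the class of all sets that occur on the right with index $j$, counting the first term as having index $i$. Each such set is one of two fixed Boolean combinations of at most $2^{j+2}$ halfspaces. So $\mathcal C_j$ has VC dimension at most $\nu_j=Cp2^j(j+1)$. By (14), its members have $G$-measure at most

$$\pi_j=2^{j+1}e^{-(k+j-1)^2/2}.$$

The values of $u$ for which index $j$ occurs have Lebesgue measure at most $2^j$. Therefore

$$\Xi\le2\sum_{j=0}^N2^j\sup_{F\in\mathcal C_j}|(P_2-H)(w_0\tilde\psi1_F)| .$$

Apply Lemma 2 to each $\mathcal C_j$ with $\sigma^2=\pi_j+\varepsilon$, noting that $\log(e/\sigma)\le C(k+j)^2$. With the stated probability,

$$\begin{aligned}\sqrt n\,\Xi&\le C\sum_{j=0}^N2^j\Big\{(k+j)\sqrt{k\nu_j}\,(\sqrt{\pi_j}+\sqrt\varepsilon)+\frac{k\nu_j(k+j)^2}{\sqrt n}\Big\}\\&\le Ck^{3/2}\sqrt p\,e^{-(k-1)^2/4}+C(\log p)^4\Big(p^{5/4}\sqrt\varepsilon+\frac{p^2}{\sqrt n}\Big).\end{aligned}$$

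By A2, $\varepsilon\le rp^{-3}$ and $\sqrt n\ge p^3$. Hence $\sqrt n\,\Xi=o(1+r+\zeta)$.

*Step 4: conclusion.* The criterion (6) at $w^*$ is at most $3\varepsilon+\Xi_0+\Xi$. By the definition of $\hat w$,

$$\sup_{\lambda\in\mathcal S}\ \varepsilon\,|E_Q[\hat w\tilde\psi\chi_k(\lambda'\mathbf x)]|\le3\varepsilon+2\Xi_0+2\Xi+1/n .$$

The lemma follows, because $|u-\chi_k(u)|\le k$ and $|\tilde\psi|\le1$. ∎

We now finish the proof of Theorem 1. Write $\gamma=\gamma(\psi)$, and put

$$\mathbf D_1=(1-\varepsilon)E_G[\hat w\,v(\tilde\beta'\mathbf x)\,\mathbf x\mathbf x'],\qquad\mathbf D_0=E^0[v(t)\,\mathbf x\mathbf x'] .$$

*The matrix.* On $\{w_0=1\}$ we have $v(\tilde\beta'\mathbf x)\|\mathbf x\|^2\le Cp\,e^{C\sqrt{\log p}}=p^{1+o(1)}$. In operator norm, $\hat{\mathbf D}-\mathbf D_1$ has three contributions.

- The sampling error of $\hat{\mathbf D}$ is at most $p^{3/2+o(1)}/\sqrt n$ with probability at least $1-e^{-p}$. This follows from Hoeffding's inequality on a $1/4$-net of the sphere with at most $9^p$ points.
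- The contamination contributes at most $\varepsilon p^{1+o(1)}\le p^{3/2+o(1)}/\sqrt n$.
- Replacing $w_0$ by $\hat w$ contributes at most $C(\sum_j\pi_j)^{1/2}\le Ce^{-(k-1)^2/4}$.

Hence $\|\hat{\mathbf D}-\mathbf D_1\|\to0$ and

$$\sqrt n\,\|(\hat{\mathbf D}-\mathbf D_1)\Delta\|=o(1+\zeta). \tag{15}$$

We have $G(\hat w=0)\to0$, so (11) gives $\|\mathbf D_1-\mathbf D_0\|\to0$. The matrix $\mathbf D_0$ is block diagonal. Its blocks are a fixed positive definite $2\times2$ matrix and $\gamma^{-1}$ times the identity. Therefore $\mathbf u=\hat{\mathbf D}^{-1}\mathbf a$ satisfies $\|\mathbf u-\gamma\mathbf a\|\to0$, and (12) gives $S(\mathbf u)\le\gamma+o(1)$.

*The mean.* By (9),

$$(1-\varepsilon)E_{H_{G,\beta}}[\hat w\tilde\psi\,\mathbf u'\mathbf x]=-\mathbf u'\mathbf D_1\Delta+O(\|\Delta\|^2).$$

Substituting in (7), we obtain

$$B=\sqrt n\,\mathbf u'(\hat{\mathbf D}-\mathbf D_1)\Delta+O(pk/\sqrt n)+r\,E_Q[\hat w\tilde\psi\,\mathbf u'\mathbf x].$$

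The bound on $B$ follows from (15) and from Lemma 4 applied to $\lambda=\mathbf u/S(\mathbf u)$.

*The variance.* The conditional variance equals $n/(n-2n_0)=1+o(1)$ times the variance of $\hat w\tilde\psi\,\mathbf u'\mathbf x$ under $H$. The mean of this variable is $O(\|\Delta\|+\varepsilon\sqrt p)=o(1)$. By (13), the contamination contributes $O(\varepsilon p)=o(1)$ to its second moment.

The uncontaminated contribution tends to $\gamma^2E^0[\psi^2(\mathbf a'\mathbf z)^2]=V(\psi)$. This follows from (10), the first derivative bound in Section 8.1, $dG/dG_0\to1$ and $G(\hat w=0)\to0$.

The summands are bounded by $C\sqrt p$, so the Berry–Esseen theorem gives the normal approximation. Finally, the exceptional events have total probability $O(e^{-p}\log p)=o(p^{-3})$. Since the loss is at most $p^3$, (8) follows. ∎

### 8.3 Two lemmas for the lower bounds

Let $d\mathbf a$ be the uniform probability on $\mathcal A$, and write $Z=\mathbf a'\mathbf z$. For a square integrable function $s(\omega)$ put

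$$\mathbf Y(s)=n^{-1/2}\sum_{i=1}^ns(\omega_i)\,\mathbf z_i .$$

Expectations of statistics refer to $n$ independent observations. The first lemma shows that, on average over directions, an arbitrary statistic responds only to the part of a perturbation that is linear in $Z$.

**Lemma 5.** *Let $P$ be a distribution, possibly depending on $n$, under which $\mathbf z$ is standard normal and independent of $(y,x_2)$. Let*

$$P_{\mathbf a}=\{1+g(\omega,Z)/\sqrt n\}\,P,\qquad\mathbf a\in\mathcal A,$$

*be probability measures, and put $s(\omega)=E_P[gZ\mid\omega]$. Suppose that*

$$E_P\big[(E_P[g\mid\omega])^2\big]\to0,\qquad E_Ps^2=O(1),\qquad\Lambda:=E_Pg^2=o(d).$$

*Then, uniformly over statistics $\mathbf U$ with values in $\mathbb R^d$,*

$$\Big|\int E_{P_{\mathbf a}}[\mathbf a'\mathbf U]\,d\mathbf a-\frac1dE_P[\mathbf U'\mathbf Y(s)]\Big|\le o(1)\Big(\frac{E_P\|\mathbf U\|^2}{d}\Big)^{1/2}.$$

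**Proof.** Let $\Pi_{\mathbf a}=dP_{\mathbf a}^n/dP^n$ and $\mathbf W=\int\Pi_{\mathbf a}\,\mathbf a\,d\mathbf a$. The left side is $|E_P[\mathbf U'(\mathbf W-\mathbf Y(s)/d)]|$. By Cauchy–Schwarz, it suffices to prove that $d\,E_P\|\mathbf W-\mathbf Y(s)/d\|^2\to0$.

Expand $g$ in the orthonormal Hermite polynomials of $Z$, and let $c_j$ be the mean square of the $j$th coefficient. Then $c_0\to0$, $c_1=E_Ps^2$ and $\sum_jc_j=\Lambda$. Direct calculation gives

$$E_P[\mathbf W'\mathbf Y(s)]=c_1,\qquad E_P\|\mathbf Y(s)\|^2=dc_1 .$$

Hence

$$d\,E_P\|\mathbf W-\mathbf Y(s)/d\|^2=d\,E_P\|\mathbf W\|^2-c_1 .$$

Let $\tau$ be the inner product of two independent uniform elements of $\mathcal A$, and put $\xi(\tau)=\sum_jc_j\tau^j$. Mehler's identity gives

$$E_P\|\mathbf W\|^2=E[\tau(1+\xi(\tau)/n)^n]\le E[\tau e^{\xi(\tau)}].$$

The inequality holds term by term, since all $c_j$ and all moments of $\tau$ are nonnegative.

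Let $\xi_e$ and $\xi_o$ be the even and odd parts of $\xi$. Since $\tau$ is symmetric and $\sinh u\le ue^u$ for $u\ge0$,

$$E[\tau e^{\xi(\tau)}]=E\big[|\tau|e^{\xi_e(\tau)}\sinh\xi_o(|\tau|)\big]\le e^{c_0}E\big[(c_1\tau^2+\Lambda\tau^4)\,e^{c_1|\tau|+\Lambda\tau^2}\big].$$

Put $X=\sqrt d\,\tau$. Then $EX^2=1$, and the even moments of $X$ are at most those of a standard normal variable. In particular $Ee^{X^2/4}\le\sqrt2$. By uniform integrability,

$$d\,E_P\|\mathbf W\|^2\le e^{c_0}E\Big[\Big(c_1X^2+\frac\Lambda dX^4\Big)\exp\Big(\frac{c_1|X|}{\sqrt d}+\frac\Lambda dX^2\Big)\Big]=c_1+o(1).\qquad∎$$

We next construct the unfavorable distributions. Write $[u]=\eta_{n^{1/20}}(u)$. Let $m(t)$ be a fixed function with all moments under $H_0$. Let $\theta=\theta_n$ satisfy $\theta^2=o(p)$, and put $h=\theta/\sqrt n$.

For $L>0$ and a function $\sigma(\omega)$ with $E^0|\sigma|=1$, define

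$$q(\omega,Z)=\frac{|\sigma|\,1\{Z\operatorname{sign}\sigma>L\}}{\Phi(-L)} .$$

This is a probability density with respect to $H_0$. With $\bar L=E[Z\mid Z>L]$,

$$E^0[q\mid\omega]=|\sigma|,\qquad E^0[qZ\mid\omega]=\bar L\sigma,\qquad E^0q^2=\frac{E^0\sigma^2}{\Phi(-L)}. \tag{16}$$

We always assume $r^2=o(p)$ and take $L=k_0-1$, with $k_0$ as in Theorem 3. Then $k_0\to\infty$, and Mills' ratio gives

$$\bar L\sim k_0,\qquad r^2/\Phi(-L)\le Cpk_0e^{-k_0}=o(p). \tag{17}$$

Define the probability measures

$$P_{\mathbf a}=\big\{(1-\varepsilon)(1+h[\ell+m][Z])+\varepsilon q\big\}H_0 . \tag{18}$$

Their densities are at least $1-o(1)$ everywhere, because $|h|n^{1/10}\le n^{-1/4}$.

Given an estimator $\mathbf T$, let $\mathbf U^\circ$ consist of the last $d$ coordinates of $\sqrt n\,\mathbf T$. Put $\mathbf U=\mathbf U^\circ1\{\|\mathbf U^\circ\|\le p\}$.

**Lemma 6.** *Let $R=R_n(\mathbf T,\varepsilon)$.*

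*(i) For every $P=(1-\varepsilon)H_0+\varepsilon Q$ we have $E_P\|\mathbf U\|^2\le dR$.*

*(ii) Uniformly in $\mathbf a$, $E_{P_{\mathbf a}}(\mathbf a'\mathbf U-\theta)^2\le(1+o(1))R+o(1)$.*

**Proof.** Let $H$ be any distribution allowed in (3) with $\beta=\beta_0+h\mathbf a$. Summing over coordinates gives

$$E_H\min\{p^3,\|\mathbf U^\circ-\theta\mathbf a\|^2\}\le dR .$$

With $\theta=0$ this proves (i). In general it shows that $\|\mathbf U^\circ\|>p$ has probability at most $4R/p$. Since $(\mathbf a'\mathbf U-\theta)^2\le4p^2\le p^3$, we obtain

$$E_H(\mathbf a'\mathbf U-\theta)^2\le R(1+4\theta^2/p). \tag{19}$$

Take $G_{\mathbf a}=(1+h[m][Z])G_0$ and $\beta_{\mathbf a}=\beta_0+h\mathbf a$. This pair belongs to $\mathcal M$. So (19) applies to

$$H_{\mathbf a}=(1-\varepsilon)H_{G_{\mathbf a},\beta_{\mathbf a}}+\varepsilon qH_0 .$$

It remains to compare $H_{\mathbf a}$ with $P_{\mathbf a}$. The second derivative in $u$ of $\{f(y,t+u)/f(y,t)\}^{1/2}$ equals that function multiplied by

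$$(y-\mu(t+u))^2/4-J''(t+u)/2 .$$

Its $L^2$ norm under $f(\cdot,t)$ is at most $Ce^{C(|t|+|u|)}$. Taylor's formula therefore gives

$$\{f(y,t+hZ)/f(y,t)\}^{1/2}=1+h\ell Z/2+O(h^2)\quad\text{in }L^2(H_0).$$

Clipping at $n^{1/20}$ changes a variable with all moments by $O(n^{-1/2})$ in every $L^j$. Consequently the square roots of the densities

$$dH_{G_{\mathbf a},\beta_{\mathbf a}}/dH_0\qquad\text{and}\qquad1+h[\ell+m][Z]$$

both equal $1+h(\ell+m)Z/2$, up to $O((1+\theta^2)/n)$ in $L^2(H_0)$.

Mixing with a common distribution does not increase the Hellinger distance. Hence the total variation distance between $H_{\mathbf a}^n$ and $P_{\mathbf a}^n$ is $O((1+\theta^2)/\sqrt n)$. By A2, this is still $o(1)$ after multiplication by $4p^2$. Now (ii) follows from (19). ∎

### 8.4 Proof of Theorem 2

Let $\langle\cdot,\cdot\rangle$ be the inner product of the fixed Hilbert space of square integrable functions of $\omega$ under $H_0$. Define $\varphi_n$ by

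$$\langle\varphi_n,s\rangle=d^{-1}E^0[\mathbf U'\mathbf Y(s)]\quad\text{for all }s .$$

By Cauchy–Schwarz and Lemma 6(i), $E^0\varphi_n^2\le R_n(\mathbf T,0)$. Pass to a subsequence along which $\varphi_n$ converges weakly to some $\varphi$. This choice does not involve $\varepsilon_n$.

Let $\varepsilon_n\sqrt{2n\log p}\to\rho<\infty$. Then $r\to0$ and $r\bar L\to\rho$. Fix real numbers $\theta$ and $\alpha$, and bounded functions $m(t)$, $\sigma(\omega)$ and $s_1(\omega)\ne0$ with $E^0|\sigma|=1$.

Let $P_{\mathbf a,\alpha}$ be obtained by adding $\alpha s_1[Z]/\sqrt n$ to the density in (18). We apply Lemma 5 with $P=H_0$ and

$$g=(1-\varepsilon)\theta[\ell+m][Z]+r(q-1)+\alpha s_1[Z].$$

By (16) and (17), $E^0[g\mid\omega]=r(|\sigma|-1)\to0$ and $E^0g^2=o(p)$. Moreover $E^0[gZ\mid\omega]$ converges in $L^2$ to $s+\alpha s_1$, where

$$s=\theta(\ell+m)+\rho\sigma .$$

Therefore

$$\int E_{P_{\mathbf a,\alpha}}[\mathbf a'\mathbf U]\,d\mathbf a\to\langle\varphi,s+\alpha s_1\rangle . \tag{20}$$

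We bound the variance by the argument of Chapman and Robbins (1951). The density of $P_{\mathbf a}$ is at least $1-o(1)$. So the chi-squared divergence of $P_{\mathbf a,\alpha}^n$ from $P_{\mathbf a}^n$ is at most $\exp(\alpha^2E^0s_1^2)-1+o(1)$. Use (20) at $\alpha\neq0$ and at $0$, and apply Cauchy–Schwarz. This gives

$$\liminf\int\operatorname{Var}_{P_{\mathbf a}}(\mathbf a'\mathbf U)\,d\mathbf a\ge\frac{\alpha^2\langle\varphi,s_1\rangle^2}{\exp(\alpha^2E^0s_1^2)-1}.$$

Letting $\alpha\to0$ and taking the supremum over bounded $s_1$, we see that the left side is at least $E^0\varphi^2$.

The average squared bias is bounded below by Jensen's inequality and (20) with $\alpha=0$. Lemma 6(ii) then yields

$$\liminf R_n(\mathbf T,\varepsilon_n)\ge E^0\varphi^2+\big\{\theta(\langle\varphi,\ell+m\rangle-1)+\rho\langle\varphi,\sigma\rangle\big\}^2 . \tag{21}$$

First take $\varepsilon_n=0$. The left side of (21) is finite and $\theta$ is arbitrary, so $\langle\varphi,\ell+m\rangle=1$ for every bounded $m(t)$. Thus $\varphi\in\Psi$.

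For general $\varepsilon_n$, take the supremum in (21) over bounded $\sigma$ with $E^0|\sigma|=1$. The supremum of $|\langle\varphi,\sigma\rangle|$ is $\|\varphi\|_\infty$. ∎

### 8.5 Proof of Theorem 3

By (4), $\mathcal H$ is non-decreasing, upper semicontinuous and concave in $\rho^2$. It is therefore continuous on $[0,\infty)$. By Lemma 1(i), $\mathcal H(\rho)\sim\gamma_0^2\rho^2$ as $\rho\to\infty$.

It suffices to prove the theorem along subsequences on which $\rho_n\to\rho\in[0,\infty]$.

*Upper bound.* For $k=k_0+2$ we have $\zeta^2=1+r^2$ and $rk=(1+o(1))\rho_n$. For each fixed $b$, (8) bounds the risk by $(1+o(1))(V_b+\rho_n^2\gamma_b^2)$. If $\rho<\infty$, take the infimum over $b$. If $\rho=\infty$, take $b=0$.

*Lower bound when $\rho<\infty$.* Since $k_0\to\infty$, we have $r\to0$, and hence $\varepsilon_n\sqrt{2n\log p}\to\rho$.

Suppose that along some subsequence $R_n(\mathbf T,\varepsilon_n)$ tends to a limit smaller than $\mathcal H(\rho)$. Then $R_n(\mathbf T,0)$ is bounded on that subsequence. Theorem 2 gives $\varphi\in\Psi$ with

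$$E^0\varphi^2+\rho^2\|\varphi\|_\infty^2<\mathcal H(\rho).$$

For $\rho>0$ this contradicts Lemma 1(ii). For $\rho=0$ it contradicts $E^0\varphi^2\ge1/I$.

*Lower bound when $\rho=\infty$.* In (18) take $m=\mu-\delta_0$, so that $e:=\ell+m=y-\delta_0(t)$. Take $\sigma=-[e]/E^0|[e]|$, and define $\theta$ by

$$(1-\varepsilon)\,\theta\,E(Z[Z])\,E^0|[e]|=r\bar L .$$

Then $\theta\sim\gamma_0\rho_n$. Also $\theta^2=o(p)$, because $r^2=o(p)$.

Use the reference distribution $P=(1-\varepsilon+\varepsilon|\sigma|)H_0$. It has the form required in Lemma 5 and in Lemma 6(i). Relative to $P$, the distributions (18) correspond to

$$g=\frac{(1-\varepsilon)\theta[e][Z]+r(q-|\sigma|)}{1-\varepsilon+\varepsilon|\sigma|}.$$

By (16) and the choice of $\theta$, both $E_P[g\mid\omega]$ and $E_P[gZ\mid\omega]$ vanish. By (17), $E_Pg^2=o(p)$.

Let $R=R_n(\mathbf T,\varepsilon_n)$. Lemmas 5 and 6(i) give

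$$\int E_{P_{\mathbf a}}[\mathbf a'\mathbf U]\,d\mathbf a=o(\sqrt R).$$

By Jensen's inequality and Lemma 6(ii),

$$\theta-o(\sqrt R)\le\{(1+o(1))R+o(1)\}^{1/2}.$$

Hence $R\ge(1-o(1))\gamma_0^2\rho_n^2=(1-o(1))\mathcal H(\rho_n)$. ∎
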